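# A Short Proof of the Regeneration-Based Limit Theorem for Ratios of Normalizing Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $k$ mutually absolutely continuous densities whose normalizing constants are unknown, and $k$ independent Markov chains having these densities as invariant densities. Each chain satisfies a one-step minorization condition and is run for a prescribed number of regenerations, and these numbers grow at the same rate. Doss and Tan (2014) estimate the ratios of the constants by maximizing a weighted quasi-likelihood, with weights that converge to a strictly positive limit. Their theorem gives strong consistency for Harris ergodic chains. For geometrically ergodic chains it also gives a central limit theorem and a strongly consistent estimate of the asymptotic covariance matrix. We give a short proof of all three statements. It rests on an exact equation linking the score at the true parameter to the ratios of the true to the estimated constants. One row of this equation yields uniqueness and consistency, and solving the equation yields asymptotic normality. The proof needs no concavity, no Taylor expansion of the score, no delta method and no triangular-array limit theorem, and the required moment bound for the regeneration times is derived directly. The weights may depend on the chains themselves, provided that they converge almost surely to a nonrandom, strictly positive limit.

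*Key words and phrases:* Biased sampling, geometric ergodicity, graph Laplacian, Markov chain Monte Carlo, regenerative simulation, reverse logistic regression.

## 1 Introduction

Statisticians often need the ratio of two integrals, neither of which can be computed. Bayes factors are of this kind, as are likelihood ratios in models with missing data and ratios of partition functions at different temperatures. These problems share the following form. There are $k\ge2$ probability densities $\pi_l=\nu_l/m_l$ with respect to a measure $\mu$. We can evaluate the functions $\nu_l$, but we do not know the constants $m_l$. From $k$ independent Markov chains $X^{(l)}_1,\dots,X^{(l)}_{n_l}$, the $l$th having invariant density $\pi_l$, we wish to estimate
$$\boldsymbol d=(d_2,\dots,d_k)^\top,\qquad d_r=m_r/m_1 .$$

For iid samples, the standard estimate goes back to Vardi (1985), and its large-sample theory to Gill, Vardi and Wellner (1988). Geyer (1994) obtained it as the maximizer of a quasi-likelihood and treated Markov chain samples. Doss and Tan (2014) introduced weights to allow for chains that mix at different rates. Their Theorem 1 establishes consistency, a central limit theorem (CLT), and consistency of a regeneration-based covariance estimate. Roy, Tan and Flegal (2018) later obtained a version based on batch means for polynomially ergodic chains, and Li et al. (2023) derived a CLT by viewing the estimate as the root of a system of equations. Micaletto (2026) gives finite-sample bounds. For $k$ iid samples, these come from localizing the estimate and controlling the Hessian along a segment.

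The proof of Doss and Tan follows the classical theory of maximum likelihood. It studies the limit of the criterion function, passes from convergence of concave functions to convergence of their maximizers, and then expands the score. The purpose of this paper is to show that these steps can be omitted. The class probabilities in the quasi-likelihood are linear fractional functions of the reciprocals of the unknown constants. As a result, at every sample size,
$$\text{normalized score at the true parameter}=Lv,\qquad v=(1,\,d_2/\hat d_2,\dots,d_k/\hat d_k)^\top, \tag{1.1}$$
where $L$ is the Laplacian of a complete graph with positive, data-dependent edge weights. The row of (1.1) at which $v$ is largest shows that a small score forces $v$ to be close to the vector of ones. This is consistency. Solving (1.1) then expresses $\hat{\boldsymbol d}-\boldsymbol d$, with no remainder, as a convergent matrix times the score, and this gives the CLT.

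The devices involved have precedents. Looking at an extreme ratio is how Sinkhorn (1967) proves uniqueness in matrix scaling, and Landa (2020) turns that argument into a stability bound. Simons and Yao (1999) use pairwise analogues of both (1.1) and the extreme-ratio argument in the Bradley–Terry model. Thiede et al. (2016) relate Vardi's estimate to linear systems, and Micaletto (2026) exploits the fact that the information matrix is a Laplacian. Our moment bound for the regeneration times comes from the last-exit decomposition of renewal theory (see Nummelin, 1984). What we contribute is the short proof of the Doss–Tan theorem that these devices make possible.

Section 2 sets up the problem and states the theorem. Section 3 discusses the weights and compares the two proofs. The complete proof is in the Appendix.

## 2 The Estimate and the Regeneration-Based Limit Theorem

Like Doss and Tan, we assume throughout that $\pi_1,\dots,\pi_k$ are mutually absolutely continuous. The set $\mathsf X_+=\{x:0<\nu_s(x)<\infty\text{ for all }s\}$ then has probability one under each of them. We write $\pi_l f$ for $E_{\pi_l}f(X)$, and $1_k$ for the vector of $k$ ones. For a scalar-, vector- or matrix-valued function $f$, we let $\|f\|$ be the supremum of the absolute values of its entries over $\mathsf X_+$.

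### 2.1 Minorization and Tours

Let $K_l$ be the transition kernel of chain $l$. We assume that there are a probability measure $q_l$ and a function $h_l$ with values in $[0,1]$ such that
$$K_l(x,\cdot)\ge h_l(x)\,q_l(\cdot)\ \text{ for all }x,\qquad\text{and}\qquad \pi_lh_l>0. \tag{2.1}$$
The splitting construction (Nummelin, 1984; Mykland, Tierney and Yu, 1995) attaches to each $X_i^{(l)}$ an indicator $\delta_i^{(l)}$. Given $X_i^{(l)}$ and the past, the indicator equals 1 with probability $h_l(X_i^{(l)})$. When it does, $X^{(l)}_{i+1}$ is drawn from $q_l$ independently of the past.

We start the chain from $q_l$ and cut it after each $i$ with $\delta_i^{(l)}=1$. The pieces, called tours, are iid. Let $I^{(l)}_t$ be the set of indices in the $t$th tour and let $T^{(l)}_t$ be its length, which is finite by Lemma 2 of the Appendix. Chain $l$ is run for $\rho_l$ tours, so that
$$n_l=\sum_{t=1}^{\rho_l}T^{(l)}_t,\qquad \bar T^{(l)}=n_l/\rho_l,\qquad n=\sum_{l=1}^k n_l .$$
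All limits are taken as $\rho_1\to\infty$ with $\rho_l/\rho_1\to c_l\in(0,\infty)$.

Integrating (2.1) against $\pi_l$ gives $\pi_l\ge(\pi_lh_l)\,q_l$. Hence $q_lK_l^i\ll\pi_l$ for every $i\ge0$, and with probability one all observations lie in $\mathsf X_+$.

### 2.2 The Weighted Quasi-Likelihood

Let $\boldsymbol a$ be a probability vector with strictly positive entries. It may vary with $(\rho_1,\dots,\rho_k)$ and may be random. We assume that
$$\boldsymbol a\xrightarrow{\text{a.s.}}\boldsymbol\alpha,\qquad\text{where }\boldsymbol\alpha\text{ is nonrandom and has strictly positive entries.} \tag{2.2}$$
Define the averages
$$\mathbb P_lf=\frac1{n_l}\sum_{i=1}^{n_l}f(X^{(l)}_i),\qquad \mathbb P=\sum_{l=1}^k a_l\mathbb P_l,\qquad \bar\pi=\sum_{l=1}^k\alpha_l\pi_l .$$
For $\boldsymbol\zeta\in\mathbb R^k$, let $p(x,\boldsymbol\zeta)$ be the probability vector with entries
$$p_r(x,\boldsymbol\zeta)=\frac{\nu_r(x)e^{\zeta_r}}{\sum_{s}\nu_s(x)e^{\zeta_s}} .$$
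The log quasi-likelihood of Doss and Tan is
$$\ell_n(\boldsymbol\zeta)=n\sum_{l=1}^k a_l\,\mathbb P_l\log p_l(\cdot,\boldsymbol\zeta). \tag{2.3}$$
It does not change when a multiple of $1_k$ is added to $\boldsymbol\zeta$. We let $\hat{\boldsymbol\zeta}$ be its maximizer on the hyperplane $S=\{\boldsymbol\zeta:\boldsymbol\zeta^\top1_k=0\}$. The estimate $\hat{\boldsymbol d}$ has entries
$$\hat d_r=e^{\hat\zeta_1-\hat\zeta_r}\,a_r/a_1,\qquad r=2,\dots,k. \tag{2.4}$$

Let $\boldsymbol\zeta_{\boldsymbol a}$ have entries $\log(a_r/m_r)$, and define $\boldsymbol\zeta_{\boldsymbol\alpha}$ in the same way. The vector $\boldsymbol\zeta_{\boldsymbol a}$ is the true parameter: putting it in place of $\hat{\boldsymbol\zeta}$ in (2.4) gives $\boldsymbol d$. We will use the three functions
$$\hat p=p(\cdot,\hat{\boldsymbol\zeta}),\qquad p^0=p(\cdot,\boldsymbol\zeta_{\boldsymbol a}),\qquad p^*=p(\cdot,\boldsymbol\zeta_{\boldsymbol\alpha}).$$
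The last one is nonrandom and does not depend on the sample sizes. Since $p^0_r=a_r\pi_r/\sum_sa_s\pi_s$, and similarly for $p^*$, we have
$$\sum_{l=1}^k a_l\,\pi_lp^0=\boldsymbol a\qquad\text{and}\qquad\bar\pi p^*=\boldsymbol\alpha. \tag{2.5}$$

### 2.3 Statement of the Theorem

For a probability vector $p$, put $J(p)=\operatorname{diag}(p)-pp^\top$, and define
$$B=\bar\pi J(p^*),\qquad \widehat B=\mathbb PJ(\hat p).$$
The centered tour sums and their empirical versions are
$$Y^{(l)}_t=\sum_{i\in I^{(l)}_t}\big(p^*(X^{(l)}_i)-\pi_lp^*\big),\qquad \widehat Y^{(l)}_t=\sum_{i\in I^{(l)}_t}\big(\hat p(X^{(l)}_i)-\mathbb P_l\hat p\big).$$
From these we form
$$\Omega=\sum_{l=1}^k\frac{\alpha_l^2}{c_l}\,\frac{E\big(Y^{(l)}_1Y_1^{(l)\top}\big)}{\big(ET^{(l)}_1\big)^2},\qquad \widehat\Omega=\sum_{l=1}^k\frac{a_l^2}{c_l}\,\frac{\rho_l^{-1}\sum_{t=1}^{\rho_l}\widehat Y^{(l)}_t\widehat Y_t^{(l)\top}}{\big(\bar T^{(l)}\big)^2}. \tag{2.6}$$
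Let $D$ be the $k\times(k-1)$ matrix with columns $d_r(e_1-e_r)$, $r=2,\dots,k$, where $e_1,\dots,e_k$ is the standard basis. Let $\widehat D$ be the same matrix with $\hat d_r$ in place of $d_r$. A dagger denotes the Moore–Penrose inverse.

These are the matrices of Doss and Tan, written in vector notation. (In equation (2.17) of their preprint, the second factor is centered with $\hat\mu^{(l)}_r$. This is a misprint for $\hat\mu^{(l)}_s$, which is used in the matrix $\widehat\Psi$ of their proof and in (2.6).)

We consider two conditions, each imposed on all $k$ chains.

**A1** The chain is irreducible, aperiodic and Harris recurrent.

**A2** The chain is geometrically ergodic: for some $\gamma<1$ and some function $M$ that is finite $\pi_l$-a.e., $\|K_l^j(x,\cdot)-\pi_l\|_{\mathrm{TV}}\le M(x)\gamma^j$ for all $j$.

Doss and Tan list the minorization condition as a third condition, A3. It is also a standing assumption of their Section 2.3, where it defines the tours and hence $\rho_l$ and $\Omega$. We treat it as a standing assumption too.

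**Theorem 1** (Doss and Tan, 2014) *Let the densities be mutually absolutely continuous, let the independent chains satisfy (2.1) and be run as in Section 2.1, and let the weights satisfy (2.2).*

1. *Under A1, with probability one $\ell_n$ has exactly one maximizer on $S$, and $\hat{\boldsymbol d}\xrightarrow{\text{a.s.}}\boldsymbol d$.*
2. *Under A1 and A2, $\rho_1^{1/2}(\hat{\boldsymbol d}-\boldsymbol d)\xrightarrow{d}\mathcal N(0,W)$, where $W=D^\top B^\dagger\Omega B^\dagger D$.*
3. *Under A1 and A2, $\widehat W=\widehat D^\top\widehat B^\dagger\widehat\Omega\widehat B^\dagger\widehat D\xrightarrow{\text{a.s.}}W$.*

*Part 1 also holds without (2.1), for any chain lengths $n_l$ that tend to infinity almost surely, provided that the observations lie in $\mathsf X_+$.*

## 3 The Weights, and Comparison with the Original Proof

Doss and Tan handle varying weights with the Lindeberg–Feller theorem. This requires the tour sums to be independent when $\boldsymbol a$ is held fixed, as they are when the weights are nonrandom or come from a separate pilot run. Condition (2.2) also admits weights computed from the chains themselves. The conventional choice $a_l=n_l/n$ is an example: it is random under regenerative sampling, and it converges almost surely to $c_lET_1^{(l)}/\sum_sc_sET_1^{(s)}$. Weights tuned to minimize $\operatorname{trace}(\widehat W)$ are covered whenever they satisfy (2.2), but we do not study when that is so.

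*Remarks*

1. The table shows what takes the place of each component of the original proof.

   | Task | Doss and Tan (2014) | This paper |
   |---|---|---|
   | Uniqueness and consistency | Finiteness, two derivatives and Hessian null space of the limiting criterion; convergence of concave functions and of their maximizers | One row of (A.2) |
   | Linearization | Expansion of the score; delta method | The identity (A.5) |
   | Second moment of tour lengths | Theorem 2 of Hobert et al. (2002) | Lemma 2, proved here |
   | Nonrandom varying weights | Lindeberg–Feller theorem | The variance bound (A.8) |
   | Consistency of $\widehat\Omega$ | Four differences of averages | One inequality |

   We retain two of their observations: the formula (A.4) for the Moore–Penrose inverse, and the domination of a tour sum by the tour length.

2. General theorems on minimizers of convex processes (for example, Hjort and Pollard, 1993) offer another route to parts 1 and 2. Those theorems contain the uniform convergence argument, and to obtain a CLT from them one must still supply a quadratic expansion of the criterion. Neither is needed here.

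3. Condition A2 enters only through the finiteness of $\sum_j\|K_l^j(x,\cdot)-\pi_l\|_{\mathrm{TV}}$ for $\pi_l$-a.e. $x$. Theorem 1 therefore remains true when A2 is replaced by this condition, and in particular by polynomial ergodicity of order greater than one. The latter is the condition under which Roy et al. (2018) treat batch means.

## Appendix: Proof of Theorem 1

Apart from the splitting construction, we use the strong law and the multivariate CLT for iid sequences, Slutsky's theorem, and the ergodic theorem (Meyn and Tweedie, 1993, Chapter 17). The last states that under A1, for any initial distribution and any fixed bounded $f$, we have $\mathbb P_lf\to\pi_lf$ almost surely as $n_l\to\infty$. Since $\mathbb P_l$ is an average, it follows that for possibly random functions $f_\rho$ and a fixed bounded $f$,
$$\|f_\rho-f\|\xrightarrow{\text{a.s.}}0\quad\Longrightarrow\quad \mathbb P_lf_\rho\xrightarrow{\text{a.s.}}\pi_lf\ \text{ and }\ \mathbb Pf_\rho\xrightarrow{\text{a.s.}}\bar\pi f. \tag{A.1}$$

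### Proof of Consistency

We first prove a deterministic lemma, and then apply it at the true parameter. Regeneration is not used in this part.

**Lemma 1** *Suppose that the observations lie in $\mathsf X_+$. Then $\ell_n$ has exactly one maximizer $\hat{\boldsymbol\zeta}$ on $S$. For any $\boldsymbol\zeta\in\mathbb R^k$, let $p=p(\cdot,\boldsymbol\zeta)$, and let $v$ be a positive multiple of the vector with entries $e^{\hat\zeta_r-\zeta_r}$. Then*
$$\boldsymbol a-\mathbb Pp=Lv,\qquad\text{where }L=\mathbb P\Big[\frac{J(p)}{p^\top v}\Big], \tag{A.2}$$
*and*
$$1-\frac{\min_r v_r}{\max_r v_r}\le\frac{\|\boldsymbol a-\mathbb Pp\|}{\min_{r,s}\mathbb P(p_rp_s)}. \tag{A.3}$$

*Proof.* All terms of (2.3) are negative, and $\log p_l(x,\boldsymbol\zeta)\le\zeta_l-\zeta_s+\log(\nu_l(x)/\nu_s(x))$ for all $l$ and $s$. Taking $\zeta_l$ smallest and $\zeta_s$ largest, we see that $\ell_n\to-\infty$ as $\boldsymbol\zeta\to\infty$ within $S$. So a maximizer $\hat{\boldsymbol\zeta}$ on $S$ exists. By shift invariance it maximizes $\ell_n$ over $\mathbb R^k$. The gradient of $\ell_n$ is $n(\boldsymbol a-\mathbb Pp(\cdot,\boldsymbol\zeta))$, and therefore $\mathbb P\hat p=\boldsymbol a$.

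By definition, $\hat p_r=p_rv_r/p^\top v$. This says that
$$\hat p-p=\frac{J(p)\,v}{p^\top v},$$
and applying $\mathbb P$ gives (A.2).

Now choose $r$ with $v_r$ largest and $s$ with $v_s$ smallest. Row $r$ of (A.2) reads
$$a_r-\mathbb Pp_r=\sum_{j=1}^k\mathbb P\Big[\frac{p_rp_j}{p^\top v}\Big](v_r-v_j)\ \ge\ \mathbb P(p_rp_s)\,\frac{v_r-v_s}{v_r},$$
because every term of the sum is nonnegative and $p^\top v\le v_r$. This proves (A.3).

Finally, if $\boldsymbol\zeta$ is also a maximizer on $S$, then $\mathbb Pp=\boldsymbol a$. By (A.3), $\hat{\boldsymbol\zeta}-\boldsymbol\zeta$ is a multiple of $1_k$, and since it lies in $S$ it is zero. $\square$

From now on we take $\boldsymbol\zeta=\boldsymbol\zeta_{\boldsymbol a}$ in Lemma 1, so that $p=p^0$. By (2.4) we may take
$$v=(1,\,d_2/\hat d_2,\dots,d_k/\hat d_k)^\top .$$
Put $b_r=a_r/\alpha_r$. Then $p^0_r=p^*_rb_r/(b^\top p^*)$. The denominator is a weighted average of the entries of $b$, and $b\to1_k$, so $\|p^0-p^*\|\to0$ almost surely. By (A.1) and (2.5),
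$$\boldsymbol a-\mathbb Pp^0\xrightarrow{\text{a.s.}}\boldsymbol\alpha-\bar\pi p^*=0\qquad\text{and}\qquad\mathbb P(p^0_rp^0_s)\xrightarrow{\text{a.s.}}\bar\pi(p^*_rp^*_s)>0 .$$
Thus the right side of (A.3) tends to zero. Since $v_1=1$, we conclude that $v\xrightarrow{\text{a.s.}}1_k$, that is, $\hat{\boldsymbol d}\xrightarrow{\text{a.s.}}\boldsymbol d$. $\square$

### Proof of the CLT

The argument has three steps.

1. We solve (A.2) for $\hat{\boldsymbol d}-\boldsymbol d$.
2. We show that the tour lengths have finite second moments.
3. We apply the iid CLT to the score.

**Step 1.** Let $\mathcal L$ be the set of symmetric $k\times k$ matrices with zero row sums and strictly negative off-diagonal entries. It contains $L$, $B$ and $\widehat B$. For $A\in\mathcal L$ we have $u^\top Au=\sum_{r<s}|A_{rs}|(u_r-u_s)^2$, so the null space of $A$ is spanned by $1_k$. Writing $C=1_k1_k^\top/k$ for the projection onto this line, we get
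$$A^\dagger A=I-C\qquad\text{and}\qquad A^\dagger=(A+C)^{-1}-C. \tag{A.4}$$
In particular, $A\mapsto A^\dagger$ is continuous on $\mathcal L$.

The entries of $\widehat D^\top v$ are $\hat d_r(1-v_r)=\hat d_r-d_r$, and $\widehat D^\top C=0$. So (A.4) and (A.2) give the exact identity
$$\hat{\boldsymbol d}-\boldsymbol d=\widehat D^\top v=\widehat D^\top L^\dagger Lv=\widehat D^\top L^\dagger(\boldsymbol a-\mathbb Pp^0). \tag{A.5}$$
Since $v\to1_k$ and $\|p^0-p^*\|\to0$, the function $J(p^0)/(v^\top p^0)$ converges uniformly to $J(p^*)$, almost surely. By (A.1), $L\to B$, and so $\widehat D^\top L^\dagger\to D^\top B^\dagger$, almost surely. It remains to prove that
$$\rho_1^{1/2}(\boldsymbol a-\mathbb Pp^0)\xrightarrow{d}\mathcal N(0,\Omega). \tag{A.6}$$

**Step 2.** This step concerns a single chain, so we drop the index $l$.

**Lemma 2** *Under (2.1), $ET_1<\infty$. If A2 also holds, then $ET_1^2<\infty$.*

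*Proof.* Let $T=\min\{i\ge1:\delta_i=1\}$, $\sigma=\pi h>0$, and $u_j=\Pr_q(T>j)=\Pr(T_1>j)$. Start the chain from any distribution $\lambda$ and fix $i\ge0$. Either none of $\delta_1,\dots,\delta_i$ equals 1, or there is a last $j\le i$ with $\delta_j=1$. Hence
$$1=\Pr\nolimits_\lambda(T>i)+\sum_{j=1}^i(\lambda K^{j-1}h)\,u_{i-j}. \tag{A.7}$$
With $\lambda=\pi$, this gives $\sigma\sum_{j<i}u_j\le1$ for all $i$. So $ET_1=\sum_{j\ge0}u_j\le1/\sigma$.

Using this bound, and then (A.7) for the chain started at a point $x$, we obtain
$$\sigma\sum_{j\ge i}u_j\ \le\ 1-\sigma\sum_{j<i}u_j\ =\ \Pr\nolimits_x(T>i)+\sum_{j=1}^i\big(K^{j-1}h(x)-\sigma\big)u_{i-j}.$$
Summing over $i\ge0$ gives
$$\frac\sigma2\,E[T_1(T_1+1)]\ \le\ E_xT+ET_1\sum_{j\ge0}\big|K^jh(x)-\sigma\big| .$$
The first term on the right is finite for $q$-a.e. $x$, because its integral against $q$ is $ET_1$. The series is finite for $q$-a.e. $x$, by A2 and $q\ll\pi$. Choosing one $x$ at which both are finite completes the proof. $\square$

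**Step 3.** For bounded $f$, define
$$G_lf=\rho_l^{-1/2}\sum_{t=1}^{\rho_l}\sum_{i\in I^{(l)}_t}\big(f(X^{(l)}_i)-\pi_lf\big)=\rho_l^{1/2}\,\bar T^{(l)}\,(\mathbb P_lf-\pi_lf).$$
If $f$ is nonrandom and scalar, the inner sums are iid and bounded in absolute value by $2\|f\|T^{(l)}_t$. Their average $\bar T^{(l)}(\mathbb P_lf-\pi_lf)$ tends to zero almost surely, so by the strong law their mean is zero. Therefore
$$E(G_lf)^2\le\kappa_l^2\|f\|^2,\qquad\text{where }\kappa_l^2=4E\big(T^{(l)}_1\big)^2<\infty. \tag{A.8}$$
By (2.5),
$$\rho_1^{1/2}(\boldsymbol a-\mathbb Pp^0)=-\sum_{l=1}^k\frac{a_l(\rho_1/\rho_l)^{1/2}}{\bar T^{(l)}}\;G_lp^0 .$$
The $l$th coefficient converges almost surely to $\alpha_lc_l^{-1/2}/ET_1^{(l)}$. The vectors $G_lp^*=\rho_l^{-1/2}\sum_tY^{(l)}_t$ are independent across $l$, and by the iid CLT they converge in distribution to $\mathcal N\big(0,E(Y^{(l)}_1Y_1^{(l)\top})\big)$. So (A.6) follows once we know that
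$$G_lp^0-G_lp^*\to0\quad\text{in probability.} \tag{A.9}$$
For nonrandom weights, (A.9) is immediate from (A.8) with $f=p^0_r-p^*_r$.

For random weights, put $\epsilon=1_k-b$ and $\eta=\|\epsilon\|$, so that $\eta\to0$ almost surely. When $\eta\le1/(2k)$, we have the uniformly convergent geometric series
$$\frac{p^0_r}{b_r}=\frac{p^*_r}{1-\epsilon^\top p^*}=p^*_r+\sum_{j\ge1}\ \sum_{s_1,\dots,s_j}\epsilon_{s_1}\cdots\epsilon_{s_j}\;p^*_rp^*_{s_1}\cdots p^*_{s_j}.$$
Applying $G_l$ term by term and using $\eta^j\le2k\eta\,(2k)^{-j}$, we get
$$\big|b_r^{-1}G_lp^0_r-G_lp^*_r\big|\le2k\eta H,\qquad H=\sum_{j\ge1}(2k)^{-j}\sum_{s_1,\dots,s_j}\big|G_l(p^*_rp^*_{s_1}\cdots p^*_{s_j})\big| .$$
The functions appearing in $H$ are nonrandom and bounded by 1, so (A.8) gives $EH\le\kappa_l\sum_{j\ge1}2^{-j}=\kappa_l$ for every $\rho_l$. Hence $\eta H\to0$ in probability. Since $b_r\to1$ and $G_lp^*_r$ is bounded in probability, (A.9) follows.

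This proves (A.6). Part 2 now follows from (A.5) and Slutsky's theorem. $\square$

### Proof of Consistency of the Covariance Estimate

All limits in this part are almost sure. We know that $\widehat D\to D$. Since $\hat p_r=p^0_rv_r/(v^\top p^0)$ and $v\to1_k$, we have $\|\hat p-p^*\|\to0$. So $\widehat B\to B$ by (A.1), and $\widehat B^\dagger\to B^\dagger$ by (A.4).

Fix $l$. By (A.1) again,
$$\Delta:=\big\|(\hat p-\mathbb P_l\hat p)-(p^*-\pi_lp^*)\big\|\to0 .$$
The entries of $\widehat Y^{(l)}_t$ and $Y^{(l)}_t$ are bounded in absolute value by $T^{(l)}_t$, and corresponding entries differ by at most $\Delta T^{(l)}_t$. Therefore
$$\Big\|\frac1{\rho_l}\sum_{t=1}^{\rho_l}\widehat Y^{(l)}_t\widehat Y_t^{(l)\top}-\frac1{\rho_l}\sum_{t=1}^{\rho_l}Y^{(l)}_tY_t^{(l)\top}\Big\|\ \le\ \frac{2\Delta}{\rho_l}\sum_{t=1}^{\rho_l}\big(T^{(l)}_t\big)^2 .$$
By Lemma 2 and the strong law, the right side tends to zero, and the second average on the left tends to $E(Y^{(l)}_1Y_1^{(l)\top})$. Since also $a_l\to\alpha_l$ and $\bar T^{(l)}\to ET^{(l)}_1$, we obtain $\widehat\Omega\to\Omega$, and hence $\widehat W\to W$. $\square$
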